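# Learning and queue carryover in multi-agent congestion control

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider agents that learn their sending rates on a shared link by gradient descent, with the convex delay penalties proposed by Thaker, Zaharia and Hashimoto. Their model empties the queue after every step. We ask what the agents learn if the queue remains, and find that one step of feedback lag decides the answer. Without lag, rates and delay converge for any number of agents with different penalties. If every agent lags by at least one step, then for generic penalties the delay almost surely fails to converge, and the size of its swings is bounded below independently of the step sizes. For symmetric agents we determine the limit exactly. The rates converge to the fair allocation and average regret vanishes, while the queue fills and empties forever according to an explicit law.

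## 1 Introduction

A packet that reaches a busy link waits behind the packets that arrived earlier. Delay is therefore a record of past sending decisions, and a sender observes it only after the packet has been delivered. Congestion-control algorithms must cope with both facts.

Game-theoretic analyses usually treat congestion control as a repeated game. For socially concave utilities, regret minimization leads to equilibrium [7], and PCC Vivace [6] builds a protocol on this guarantee. Thaker, Zaharia and Hashimoto [13] observe that users of interactive applications have sharply convex delay penalties, which violate social concavity. Their simulations show gradient descent converging nonetheless.

To obtain a repeated game, they reset the queue after each step. Their penalty thus applies only to the delay *added* in one step, whereas the user studies that motivate it concern total delay. This raises a question: **does gradient descent still converge when the queue is not reset?**

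We give a three-part answer.

1. With immediate feedback, it converges globally. Agents with lagged feedback can recover this guarantee by extrapolating the delay (Proposition 1).
2. With uncorrected lags of one step or more, no vanishing, nonsummable step-size schedule gives convergence for generic penalties (Proposition 2 and Corollary 1).
3. For symmetric agents, the delay approaches an explicit oscillation whose range and distribution are independent of the lags and learning rate (Proposition 3).

Section 2 sets up the model, and Sections 3–5 state these results. Section 6 compares them with earlier work. Proofs are in the appendices.

**Societal impact and ethics.** In the regime of Proposition 3, a protocol would pass tests of utilization, fairness and regret while repeatedly exposing its users to high delay. Evaluations of learning-based protocols should measure the queue itself.

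## 2 Model and Definitions

**Network model.** There are $n\ge2$ agents on one link with an unbounded buffer. At step $t$, agent $i$ sends at rate $x_i^t\in[0,2]$, in units of the link capacity. Let $\sigma_t=\sum_i x_i^t-1$ be the excess load. The queueing delay, measured in steps, is

$$z_t=[z_{t-1}+\sigma_t]_+ . \tag{1}$$

The model of [13] has $z_t=[\sigma_t]_+$.

**Utility model.** The utility in [13] is delivered bandwidth minus penalties for delay and loss. Here every queued packet is eventually delivered, so the reward is $x_i^t$ and the loss term vanishes:

$$u_i^t=x_i^t\,\bigl(1-g_i(z_t)\bigr).$$

We absorb the delay weight $\alpha_i$ into $g_i$. We assume that $g_i\in C^2[0,\infty)$, that $g_i(0)=g_i'(0)=0$, and that $g_i''>0$ on $(0,\infty)$. This includes the penalties $\alpha_i z^2$ and $\alpha_i z^4$ of [13]. The *tolerance* $\theta_i$ is the delay at which sending becomes worthless: $g_i(\theta_i)=1$.

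Given the backlog and the other rates, $u_i^t$ is concave in $x_i^t$ with derivative $F_i(z_t,x_i^t)$, where

$$F_i(z,x)=1-g_i(z)-x\,g_i'(z).$$

**Learning model.** Agent $i$ runs online gradient descent [16] with learning rate $\eta_i>0$ and integer lag $\tau_i\ge0$:

$$x_i^{t+1}=\Pi\Bigl(x_i^t+\eta_i\gamma_t\bigl[F_i(z_{t-\tau_i},x_i^{t-\tau_i})+\varepsilon_i^t\bigr]\Bigr). \tag{2}$$

Here $\Pi$ projects onto $[0,2]$, and the initial history is arbitrary. The measurement errors satisfy $|\varepsilon_i^t|\le\gamma_t$. The step sizes are deterministic and positive, with $\gamma_t\to0$ and $\sum_t\gamma_t=\infty$. We call them *standard* if $\gamma_t=t^{-a}$ with $0<a<1$.

**Steady state.** For $z>0$, let $r_i(z)=[1-g_i(z)]_+/g_i'(z)$. This function is continuous, tends to infinity as $z\to0$, and decreases strictly until it vanishes at $\theta_i$. Hence a unique $z^*\in(0,\max_i\theta_i)$ satisfies $\sum_i r_i(z^*)=1$. The rates $x_i^*=r_i(z^*)$ fill the link and form a Nash equilibrium of the one-step game with backlog $z^*$.

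## 3 Convergence with timely feedback

An agent *extrapolates* if it replaces the gradient in Equation 2 by $F_i(\tilde z_i^t,x_i^t)$, where

$$\tilde z_i^t=\bigl[z_{t-\tau_i}+\tau_i\,(z_{t-\tau_i}-z_{t-\tau_i-1})\bigr]_+ .$$

This requires no information about other agents. When $\tau_i=0$, it is ordinary gradient descent.

**Proposition 1.** *Suppose the step sizes are standard and every agent either has no lag or extrapolates. Then $(z_t,x^t)\to(z^*,x^*)$ from every initial condition.*

Penalties, learning rates and lags may all differ, and some agents may send nothing at the steady state.

The proof treats the queue as an oscillator. Delay is its position, excess load is its velocity, and the gradients supply a restoring force. The only friction away from the boundaries comes from the term $x g_i'(z)$, through which an agent accounts for its own effect on delay.

## 4 Limitations of small step sizes

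Small steps are the usual remedy for stale feedback. With a persistent queue, however, the friction and the destabilizing effect of lag are both proportional to $\gamma_t$. Shrinking the step does not change which is larger.

**Proposition 2.** *Suppose all agents follow Equation 2 with $\tau_i\ge1$, and the errors $\varepsilon_i^t$ are independent and have densities. For every initial condition and every step-size schedule allowed in Section 2, almost surely at least one of the following holds:*

1. *$\liminf z_t=0$;*
2. *$\limsup z_t=\infty$;*
3. *some agent stops and restarts sending infinitely often.*

**Corollary 1.** *Under the same conditions, almost surely the interval $[\liminf z_t,\limsup z_t]$ contains $z^*$ and at least one of $0,\theta_1,\dots,\theta_n$. In particular,*

$$\limsup z_t-\liminf z_t\ \ge\ \min\bigl\{z^*,\ \min_i|\theta_i-z^*|\bigr\}.$$

The bound is positive unless $z^*$ equals some agent's tolerance. It does not involve the errors, which may decay arbitrarily fast and serve only to exclude exceptional trajectories. For standard steps the delay is bounded (Lemma 1), so the second alternative does not occur.

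### 4.1 Implications

The proof shows that, while the queue is nonempty and the set $B$ of sending agents is fixed, each step multiplies volume in state space by $1+\gamma_t(\Lambda_t+o(1))$, where

$$\Lambda_t=\sum_{i\in B}\eta_i\Bigl[(\tau_i-1)\,g_i'(z_{t-\tau_i})+\tau_i\,x_i^{t-\tau_i}g_i''(z_{t-\tau_i})\Bigr]. \tag{3}$$

One step of lag cancels the friction in the first term. The second term is positive because of the convexity that makes the penalties realistic.

This argument (Lemma 2) applies to any $C^2$ penalties for which $\Lambda_t$ stays bounded below by a positive constant. For example, it covers linear penalties when all $\tau_i\ge2$.

It also applies if one keeps all three terms of the utility in [13] and adds the backlog to the load in each. That amounts to taking $g_i(z)=\alpha_i g(z)+(1+\beta_i)z/(1+z)$. The symmetric experiment of [13] has $n=2$, $g(z)=z^2$, $\alpha_i=1$ and $\beta_i=0.1$. Its steady delay is then about $0.32$, where $g_i''>0$, so lagged agents converge to that state with probability zero.

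## 5 Oscillations under symmetric utilities

### 5.1 The limiting behavior

Suppose $g_i=g$ and $\eta_i=\eta$ for all $i$. Define

$$\Phi(z)=n\int_0^z\bigl(1-g(s)\bigr)\,ds-g(z).$$

This function is strictly concave, is maximized at $z^*$, and has a unique positive zero $\hat z$. The solution $Z$ of

$$Z''=\Phi'(Z) \tag{4}$$

with $Z(0)=Z'(0)=0$ is periodic and has range $[0,\hat z]$.

**Proposition 3.** *Let symmetric agents follow Equation 2 with standard step sizes and lags that are not all zero. Then $x_i^t\to1/n$ for every $i$. Moreover, either $z_t\to z^*$ or all of the following hold:*

1. *The queue is empty infinitely often, and $\limsup z_t=\hat z$.*
2. *For every $K>0$,*
$$\inf_{s\in\mathbb R}\ \max_{0\le k\le K/\sqrt{\gamma_t}}\ \bigl|z_{t+k}-Z(s+k\sqrt{\eta\gamma_t})\bigr|\longrightarrow0 .$$
3. *The empirical distribution of $z_1,\dots,z_T$ converges weakly to the law $\mu$ on $[0,\hat z]$ with density proportional to $\Phi(z)^{-1/2}$.*

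*Under the conditions of Proposition 2, statements 1–3 hold almost surely.*

Thus lags of one step and of a hundred steps produce the same limiting distribution. Reducing the learning rate lengthens the cycle but does not lower its peak.

### 5.2 Effect on utility

Take two agents with $g(z)=z^2$, so that their tolerance is $1$. Without lag, the delay converges to $z^*=(\sqrt5-1)/2\approx0.62$. With lag, it swings between $0$ and $\hat z=(\sqrt{57}-3)/4\approx1.14$. Both agents then have negative utility for a positive fraction of the time, although their rates converge to $1/2$ in either case.

Average utility falls for every penalty $g(z)=\alpha z^k$ with $k\ge2$. To see this, let $\bar g=\int g\,d\mu$. Averaging Equation 4 over a period and using the strict concavity of $g'\circ g^{-1}$ gives

$$n(1-\bar g)=\int g'\,d\mu<g'\bigl(g^{-1}(\bar g)\bigr).$$

Hence $\Phi'(g^{-1}(\bar g))<0$, so $\bar g>g(z^*)$.

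Regret does not detect this loss. By Lemma 1 the gradients are bounded, so $x_i^{t+\tau_i}-x_i^t=O(\gamma_t)$. Zinkevich's argument [16] then bounds regret against the realized backlogs and opposing rates by $O(T^a+T^{1-a})$.

## 6 Related Work

**Queues and lag in congestion control.** It has long been known that lag can make rate control oscillate [4, 14], and stable protocols have been designed by linear analysis of the feedback loop [11]. Alpcan and Başar [2] prove global stability for a game with persistent queues, concave rewards and a delay cost that is linear in delay. Balázs and Krisztin [3] and a recent preprint [17] establish periodic solutions in continuous-time models with queueing delay.

These works concern controllers with fixed gains. Proposition 1 treats heterogeneous nonlinear penalties in discrete time. Propositions 2 and 3 show that oscillation survives vanishing gains, occurs almost surely from every initial condition, and has an explicit limit for symmetric agents.

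**Learning with lag or carryover.** In variationally stable repeated games, learning with vanishing steps tolerates bounded lags [15]. Our results show that carryover can destroy this robustness even when learning without lag converges globally. Fujimoto, Abe and Ariu [9] show that one step of lag destabilizes optimistic learning with constant steps in unconstrained Matching Pennies, and they restore convergence by extra prediction. Our extrapolation rule applies that idea, also familiar as derivative control, to the queue.

Gaitonde and Tardos [10] and subsequent work [1, 12] study learning with carryover. They ask how much spare capacity keeps queues bounded when agents choose servers for exogenous traffic.

**Techniques.** Volume expansion was used to study learning in zero-sum games by Cheung and Piliouras [5]. There it is of second order in the step size, while here it is of first order. Lyapunov functions that drop when a projection becomes active appear in Feijer and Paganini [8].

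## 7 Conclusion

When the queue persists, gradient descent with convex delay penalties converges under immediate feedback and generically fails under one step of lag. Smaller steps do not help, but extrapolating the delay does. We have assumed fixed lags and a buffer that never overflows, and we have identified the limiting oscillation only for symmetric agents. Its form for asymmetric agents remains open.

## A Delay remains bounded

Let $\bar\tau=\max_i\tau_i$. In Appendices A, B and D, the steps are standard and all estimates are for large $t$. Positive constants $c,C$ may depend on the trajectory and change between lines. Put

$$h_t=\sqrt{\gamma_t},\qquad p_t=\sigma_t/h_t .$$

**Lemma 1.** *Whether or not agents extrapolate, $z_t$ and $p_t$ are bounded.*

*Proof.* Since $|\sigma_t|\le2n$ and $h_{t+1}^{-1}-h_t^{-1}=o(h_t)$,

$$p_{t+1}-p_t=(\sigma_{t+1}-\sigma_t)/h_{t+1}+o(h_t).$$

Gradients are at most $1$, so $p_{t+1}-p_t\le Ch_t$.

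Every agent evaluates its gradient at a delay within $4n\bar\tau$ of $z_t$. Hence there is a $K$ such that all gradients used are at most $-c$ when $z_t\ge K$. In that case no rate increases. If also $\sigma_t>0$, some rate exceeds $1/n$ and falls by at least $c\gamma_t$, so $p_{t+1}-p_t\le-ch_t$.

When $\sigma_{t+1}>0$, we have $z_{t+1}-z_t=h_{t+1}p_{t+1}$. Convexity then gives

$$[p_{t+1}]_+^2-[p_t]_+^2\le2p_{t+1}(p_{t+1}-p_t)\le\begin{cases}C(z_{t+1}-z_t),&z_t<K,\\-c(z_{t+1}-z_t),&z_t\ge K.\end{cases}$$

A run of positive $\sigma$ can begin only from a delay below $K$. Summing over the run gives

$$0\le[p_t]_+^2\le C(K+2n)-c\,[z_t-K-2n]_+ .$$

A run already in progress when the estimates become valid adds only a constant. Outside these runs the delay does not increase. Thus $z_t$ and $[p_t]_+$ are bounded. The gradients are therefore bounded, and $|p_{t+1}-p_t|\le Ch_t$.

On a run of negative $\sigma$, the same convexity inequality gives

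$$[-p_{t+1}]_+^2-[-p_t]_+^2\le C(z_t-z_{t+1})$$

as long as $z_{t+1}>0$. If the queue empties, it stays empty for the rest of the run. After $\bar\tau+1$ further steps all gradients equal $1$, and $p_t$ increases. Hence $p_t$ is also bounded below. □

**Consequences.** Write

$$v_t=z_t-z_{t-1},\qquad m_t=\tfrac12(z_t+z_{t-1}),\qquad d_t=m_{t+1}-m_t=\tfrac12(v_t+v_{t+1}).$$

Then $|v_t|\le|\sigma_t|=O(h_t)$, and rates change by $O(\gamma_t)$ per step. The total rate tends to $1$, so the cap at $2$ is eventually inactive. Since $F_i(0,x)=1$, there is a $c_0>0$ such that

$$z_t\le c_0\quad\Longrightarrow\quad p_{t+1}-p_t\ge ch_t. \tag{5}$$

The midpoint of $m_t$ and $m_{t+1}$ is $z_t+(v_{t+1}-v_t)/4$. For any $C^1$ function $\psi$, the midpoint rule therefore gives

$$\int_{m_t}^{m_{t+1}}\psi=\psi(z_t)\,d_t+O(h_t|v_{t+1}-v_t|)+o(\gamma_t). \tag{6}$$

Since $1/t=o(\gamma_t)$, we also have

$$\frac{v_{t+1}^2}{2\gamma_{t+1}}-\frac{v_t^2}{2\gamma_t}=\frac{(v_{t+1}-v_t)\,d_t}{\gamma_t}+o(\gamma_t). \tag{7}$$

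A *window* is a block of $\lceil1/h_t\rceil$ steps starting at $t$. Its step sizes sum to $(1+o(1))h_t$. When time is cut into consecutive windows, the sum of $h_t$ over their starting times thus diverges.

## B Convergence with timely feedback

*Proof of Proposition 1.* We first remove the lags. Checking the cases $z_{t-\tau_i}>0$ and $z_{t-\tau_i}=0$ shows that

$$\tilde z_i^t=[z_{t-\tau_i}+\tau_i\sigma_{t-\tau_i}]_+ .$$

This is the result of iterating Equation 1 with the excess load frozen. The excess load changes by $O(\gamma_t)$ per step, so $\tilde z_i^t=z_t+O(\gamma_t)$. It therefore suffices to treat zero lags with errors of size $O(\gamma_t)$.

**An energy function.** For $x\in[0,2]$, let $\zeta_i(x)>0$ be the unique zero of $F_i(\cdot,x)$. It is $C^1$ in $x$, and $\zeta_i(0)=\theta_i$. Define

$$W_i(z,x)=\int_z^{\zeta_i(x)}F_i(s,x)\,ds,\qquad R_i(z,x)=\bigl(g_i(\zeta_i(x))-g_i(z)\bigr)F_i(z,x).$$

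Both functions are nonnegative and vanish exactly when $z=\zeta_i(x)$. On bounded sets, $W_i$ lies between positive multiples of $(z-\zeta_i(x))^2$. Differentiation gives $\partial_zW_i=-F_i$ and $F_i\,\partial_xW_i=-R_i$. Set

$$W_i^t=W_i(m_t,x_i^t)\,\mathbf 1\{x_i^t>0\},\qquad V_t=\frac{v_t^2}{2\gamma_t}+\sum_i\eta_iW_i^t ,$$

and define $f_i^t$ by $x_i^{t+1}-x_i^t=\eta_i\gamma_tf_i^t$.

**The queue's contribution.** Call $t$ a *landing step* if $z_{t-1}>0=z_t$ or $z_t>0=z_{t+1}$. At all other steps, $v_{t+1}-v_t=O(\gamma_t)$.

Let $\lambda_t=v_t-\sigma_t\ge0$, so that $\lambda_tz_t=0$. Then

$$2d_t(\lambda_{t+1}-\lambda_t)=z_{t-1}(\lambda_t-\lambda_{t+1})-z_{t+1}\lambda_t .$$

This is nonpositive unless $z_{t-1}>0$ and $\lambda_t>0$. In that case $z_t=0$ and $\lambda_t-\lambda_{t+1}\le\sigma_{t+1}-\sigma_t-z_{t-1}$, so the expression is at most $(\sigma_{t+1}-\sigma_t)^2/4=O(\gamma_t^2)$. Equation 7 now gives

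$$V_{t+1}-V_t\le\sum_i\eta_iD_i^t+o(\gamma_t)+C\gamma_t\mathbf 1\{t\text{ is landing}\},$$

where $D_i^t=W_i^{t+1}-W_i^t+f_i^td_t$.

**Each agent's contribution.** The update rule implies

$$x_i^t=0\quad\Longrightarrow\quad x_i^{t-1}=O(\gamma_t)\ \text{ and }\ z_{t-1}\ge\theta_i-O(\gamma_t). \tag{8}$$

There are four cases.

- If $x_i^t,x_i^{t+1}>0$, then $f_i^t=F_i(z_t,x_i^t)+O(\gamma_t)$. By Equation 6, $D_i^t=-\eta_i\gamma_tR_i(z_t,x_i^t)+o(\gamma_t)$, with an additional $O(\gamma_t)$ at landing steps.
- If $x_i^t=x_i^{t+1}=0$, then $D_i^t=0$.
- If $x_i^t=0<x_i^{t+1}$, then $z_t\le\theta_i+O(\gamma_t)$. With Equation 8, this gives $|z_t-\theta_i|=O(|\sigma_t|+\gamma_t)$. Hence $D_i^t=O(\sigma_t^2+\gamma_t^2)$.
- If $x_i^t>0=x_i^{t+1}$, then $x_i^t=O(\gamma_t)$ and $|f_i^t|=O(|z_t-\theta_i|+\gamma_t)$. The quadratic lower bound on $W_i$ gives $D_i^t\le-c(z_t-\theta_i)^2+O(\sigma_t^2+\gamma_t^2)$.

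In the last two cases, $D_i^t$ can be positive only if $|z_t-\theta_i|\le Ch_t$. Let $R^t$ be the sum of $\eta_i^2R_i(z_t,x_i^t)$ over agents in the first case. We obtain

$$V_{t+1}-V_t\le\gamma_t\bigl(-R^t+C\chi_t+o(1)\bigr), \tag{9}$$

where

$$\chi_t=\mathbf 1\{t\text{ is landing}\}+p_t^2\,\mathbf 1\{\min_i|z_t-\theta_i|\le Ch_t\}.$$

**The window average of $\chi_t$ tends to zero.** By Equation 5, a queue that leaves zero must exceed $c_0$ before it empties again. A window therefore contains $O(1)$ landing steps.

For the second term, fix $\epsilon\in(0,1)$ and $N$. Over $N$ consecutive steps, $p_t$ varies by $o(1)$. So either $|p_t|\le2\epsilon$ throughout, or $p_t$ keeps its sign and $|p_t|\ge\epsilon$ throughout. In the latter case only $O(1/\epsilon)$ of these steps have delay within $Ch_t$ of a tolerance. The average is thus at most $4\epsilon^2+O(1/(\epsilon N))$, which can be made arbitrarily small.

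**Small dissipation forces small energy.** Consider a sequence of windows, with starting times tending to infinity, on which the average of $R^t$ tends to zero. We claim that $V$ tends to zero at their right ends.

Rates vary by $o(1)$ in a window. Passing to a subsequence, they converge to some $\bar x$ with $\sum_i\bar x_i=1$. For any $i$ with $\bar x_i>0$, the average of $R_i(z_t,\bar x_i)$ tends to zero. With each window rescaled to unit length, $z$ and $p$ are uniformly Lipschitz. Hence $z$ converges uniformly to $\bar z=\zeta_i(\bar x_i)>0$. Since then $v_t=h_tp_t$, it follows that $p\to0$ uniformly.

Now take $j$ with $\bar x_j=0$.

- If $\bar z<\theta_j$, agent $j$ sends at every step after the first, and $R^t\ge c$. This is a contradiction.
- If $\bar z>\theta_j$, the agent cannot send throughout the window, since again $R^t\ge c$. Its gradient is negative, so once it stops it remains stopped.
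- If $\bar z=\theta_j$, then $W_j^t\to0$.

All terms of $V$ therefore vanish in the limit at the right ends, proving the claim.

**Convergence.** Fix $\delta>0$. By the claim and Equation 9, there is a $\rho>0$ such that every late window either ends with $V\le\delta$ or decreases $V$ by at least $\rho h_t$. Along consecutive windows, $V$ must therefore reach $[0,\delta]$ and remain there. Within a window it increases by at most $O(h_t)$. Hence $V_t\to0$.

Let $(\bar z,\bar x)$ be any limit point of the trajectory. If $\bar x_i>0$, then $W_i^t\to0$ gives $F_i(\bar z,\bar x_i)=0$. If $\bar x_i=0$, then either $W_i^t\to0$ or Equation 8 gives $\bar z\ge\theta_i$. Thus $\bar x_i=r_i(\bar z)$ for all $i$. These rates sum to $1$, so $(\bar z,\bar x)=(z^*,x^*)$. □

## C Lag expands volume

**Lemma 2.** *Assume the conditions of Proposition 2, but allow arbitrary $C^2$ penalties. Fix $K>1$ and a nonempty set $B$ of agents. The probability that the following holds for all large $t$ is zero:*

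$$\tfrac1K\le z_t\le K,\qquad 0<x_i^t<2\ \ (i\in B),\qquad x_i^t=0\ \ (i\notin B),\qquad\Lambda_t\ge\tfrac1K .$$

*Proof.* Let $\mathcal E$ be the event that these conditions hold for all $t\ge T-\bar\tau-1$. It suffices to show that $\Pr(\mathcal E)=0$ for every large $T$.

On $\mathcal E$, the state $w_t=(z_{t-1},(x_i^t)_{i\in B})$ satisfies

$$w_{t+1}=Aw_t-(1,0)+\gamma_tG_t(w_{t-1},\dots,w_{t-\bar\tau}),\qquad t\ge T, \tag{10}$$

where $A(b,x)=(b+\sum_ix_i,\,x)$ has determinant $1$. The backlog coordinate of $G_t$ is zero. Its $i$th rate coordinate is

$$\eta_i\Bigl[F_i\Bigl(b+\sum_jx_j-1,\ x_i\Bigr)+\varepsilon_i^t\Bigr],\qquad (b,x)=w_{t-\tau_i}.$$

Modify $F_i$ outside a neighborhood of $[1/K,K]\times[0,2]$ so that it is $C^1$ on $\mathbb R^2$ with bounded derivative.

**Conditioning.** Fix $k\in B$, and condition on all errors except $\varepsilon_k^{T-2}$ and $(\varepsilon_i^{T-1})_{i\in B}$. Because the lags are positive, these $|B|+1$ errors do not affect the values of $F_i$ used before step $T$.

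On $\mathcal E$, the state $w_T$ is therefore an invertible affine function of these errors. In $w_{T-1}$, only the coordinate $x_k^{T-1}=z_{T-1}+\text{const}$ varies, and earlier states are fixed. With this history, Equation 10 defines $C^1$ maps $\Psi_t:w_T\mapsto w_t$ on all of $\mathbb R^{|B|+1}$.

Let $X$ be the set of values of $w_T$ for which $\mathcal E$ occurs. The free errors have a joint density, so it suffices to prove that $X$ has volume zero.

**Injectivity.** Let $\delta_t$ be the difference of two solutions, or a tangent vector along one solution. Put $M=2\|A^{-1}\|$. The history satisfies $|\delta_{s-1}|\le M|\delta_s|$ for $s\le T$. If this inequality holds for all $s\le t$, then

$$|\delta_{t+1}-A\delta_t|\le C\gamma_tM^{\bar\tau}|\delta_t|\le|\delta_t|/M,$$

provided $T$ is large. Since $|A\delta_t|\ge2|\delta_t|/M$, the inequality also holds at $t+1$.

By induction, $\Psi_t$ is injective and $J_t=D\Psi_t$ is invertible, with $\|J_t^{-1}\|\le M^{t-T}$. Moreover, $J_{t+1}J_t^{-1}=A+O(\gamma_t)$ uniformly.

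**The determinant.** It follows that $J_{t-j}J_t^{-1}=A^{-j}+o(1)$ for $j\le\bar\tau$. Differentiating Equation 10 gives

$$J_{t+1}J_t^{-1}A^{-1}=I+\gamma_t\Bigl(\sum_{j=1}^{\bar\tau}D_jG_t\,A^{-j-1}+o(1)\Bigr),$$

where $D_j$ is the derivative with respect to $w_{t-j}$.

The vector $A^{-\tau_i-1}(0,e_i)=(-\tau_i-1,e_i)$ changes the first argument of $F_i$ by $-\tau_i$ and the second by $1$. The trace of the sum is therefore

$$\sum_{i\in B}\eta_i\,(-\tau_i\,\partial_zF_i+\partial_xF_i),$$

which equals $\Lambda_t$ on $X$. Hence

$$\det J_{t+1}/\det J_t=1+\gamma_t(\Lambda_t+o(1))$$

there, and $\inf_X|\det J_t|\to\infty$. By injectivity and the change of variables formula,

$$\operatorname{vol}(X)\,\inf_X|\det J_t|\le\operatorname{vol}\bigl(\Psi_t(X)\bigr)\le2^{|B|}K .$$

Thus $\operatorname{vol}(X)=0$. □

*Proof of Proposition 2.* Suppose none of the three alternatives holds. Then eventually $z_t$ lies in a compact subset of $(0,\infty)$, and the set $B$ of sending agents is constant. The gradients are bounded, so the rate increments tend to zero and $\sigma_{t+1}-\sigma_t\to0$. Since $z_t-z_{t-1}=\sigma_t$ and $z_t$ is bounded, this forces $\sigma_t\to0$.

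Consequently $B$ is nonempty, all rates are eventually below $2$, and $\sum_{i\in B}x_i^{t-\tau_i}\to1$. Equation 3 gives $\liminf\Lambda_t>0$. By Lemma 2 and a union over $B$ and integer $K$, this event has probability zero. □

*Proof of Corollary 1.* We use two comparisons, valid for any $z'>0$.

- If eventually $z_t\ge z'$, then $\limsup x_i^t\le r_i(z')$.
- If eventually $z_t\le z'$, then $\liminf x_i^t\ge\min\{2,r_i(z')\}$.

For the first, upward steps tend to zero. So $x_i^t\ge r_i(z')+\epsilon$ implies $x_i^{t-\tau_i}\ge r_i(z')+\epsilon/2$ for large $t$. The gradient used is then at most $-\epsilon g_i'(z')/2$. Since $\sum\gamma_t=\infty$, the rate falls below $r_i(z')+\epsilon$, and it cannot later exceed this level by more than $o(1)$. The second comparison is symmetric, since bounded delay makes downward steps tend to zero as well.

Let $I=[\liminf z_t,\limsup z_t]$. If $I$ lay above $z^*$, the first comparison would give $\limsup\sigma_t<0$, and the queue would drain. If $I$ lay below $z^*$, the second would give $\liminf\sigma_t>0$, and the queue would diverge. Hence $z^*\in I$.

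Suppose $I$ contains none of $0,\theta_1,\dots,\theta_n$. Then $I$ is bounded, because $z^*<\max_i\theta_i$. An agent whose tolerance lies below $I$ eventually has gradient at most a negative constant, and stops permanently. An agent whose tolerance lies above $I$ eventually always sends, by the second comparison. All three alternatives of Proposition 2 then fail, which has probability zero. □

## D The limiting oscillation

*Proof of Proposition 3.* Write $F=F_i$.

**The rates converge.** By Lemma 1, agent $i$ uses the gradient $F(z_t,x_i^t)+O(h_t)$. Projection is nonexpansive, so

$$|x_i^{t+1}-x_j^{t+1}|\le\bigl(1-\eta\gamma_tg'(z_t)\bigr)|x_i^t-x_j^t|+O(h_t^3).$$

By Equation 5 and the boundedness of $p_t$, there is an $N$ such that every $N$ consecutive windows contain a step with $z_t>c_0$. They then contain at least $c/h_t$ steps with $z_t>c_0/2$. Over these windows, the difference of rates contracts by a factor $1-ch_t$, up to an additive $O(h_t^2)$. It therefore tends to zero. Hence $x_i^t\to1/n$, and the rate projections are eventually inactive.

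**Lag adds energy.** Define

$$E_t=\frac{v_t^2}{2\eta\gamma_t}-\Phi(m_t).$$

This sequence is bounded, and $E_t\ge E^*:=-\Phi(z^*)$, where $E^*<0$.

Call step $t$ *busy* if $z_s>0$ for $t-\bar\tau\le s\le t+1$. At a busy step, $v_t=\sigma_t$ and $z_{t-\tau_i}=z_t-\tau_iv_t+O(\gamma_t)$. Also,

$$\sum_iF(z_t,x_i^t)=\Phi'(z_t)-\sigma_tg'(z_t).$$

Summing Equation 2 over agents and expanding to first order gives

$$v_{t+1}-v_t=\eta\gamma_t\bigl(\Phi'(z_t)+\kappa(z_t)v_t+o(h_t)\bigr),$$

where, with $\tau=\sum_i\tau_i\ge1$,

$$\kappa=(\tau-1)g'+\frac{\tau}{n}g''>0\quad\text{on }(0,\infty).$$

By Equations 6 and 7, every busy step satisfies

$$E_{t+1}-E_t=\kappa(z_t)v_t^2+o(\gamma_t). \tag{11}$$

At any other step, $m_{t+1}=O(h_t)$, so $E_{t+1}\ge-O(h_t)$.

Over busy steps, the pair $(z_t,\sigma_t/\sqrt{\eta\gamma_t})$ follows an Euler scheme for Equation 4 with step $\sqrt{\eta\gamma_t}$ and error $o(h_t)$ per step. Its limits on bounded intervals of rescaled time are therefore nonnegative solutions $Y$ of Equation 4. Their energy $\frac12Y'^2-\Phi(Y)$ is the corresponding limit of $E_t$.

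**Lower bound on the energy.** Suppose $z_t\not\to z^*$. Then $E_t\ge E^*+\delta$ infinitely often, for some $0<\delta<-E^*$. Cut time into windows starting from a late such step. Consider a window that begins with $E\ge E^*+\delta$.

- If all its steps are busy, Equation 11 shows that $E$ increases by at least $\rho h_t$, for some $\rho=\rho(\delta)>0$. Otherwise a limit of such windows would be a nonconstant solution with $\int\kappa(Y)Y'^2=0$, which is impossible.
- If some step is not busy, apply Equation 11 after the last such step. The window ends with $E\ge-O(h_t)$.

In both cases the next window also begins with $E\ge E^*+\delta$. Since $E$ is bounded, the second case occurs infinitely often. Thus the queue is empty infinitely often. Within a window, $E$ never falls more than $O(h_t)$ below the minimum of zero and its starting value. It follows that $\liminf E_t\ge0$.

**Upper bound on the energy.** If $z_{t-1}=z_t=0$, then $E_t=0$. If $z_{t-1}>0=z_t$, then

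$$|v_t|\le|\sigma_t|\le|v_{t-1}|+O(\gamma_t), \tag{12}$$

so $E_t\le E_{t-1}+o(1)$. It therefore suffices to rule out a sequence of times with $z_t>0$ and $E_t\ge\delta>0$.

Let $s<t$ be the last time the queue was empty, and note that $s\to\infty$. Since $\sigma_s\le0<\sigma_{s+1}$, the energy is $o(1)$ for the next $\bar\tau+1$ steps. After that, Equation 11 bounds its increments by a constant times the step size. Reaching $\delta$ thus requires $\sum_{u=s}^t\gamma_u\ge c$, which implies $(t-s)h_t\to\infty$.

Looking backward from $t$, we obtain a nonnegative solution of Equation 4 on $(-\infty,0]$ with positive energy. Such a solution has only one possible turning point, which lies above $\hat z$ and is nondegenerate. It must therefore cross zero with nonzero speed in finite backward time, a contradiction. Hence $E_t\to0$.

**The limit.** When the queue becomes empty at step $t$, we have $m_{t-1}=O(h_t)$ and $E_{t-1}=o(1)$. So $v_{t-1}=o(h_t)$, and Equation 12 gives $p_t=o(1)$. While the queue stays empty, $p_t$ is nonpositive and increases by Equation 5, so it remains $o(1)$.

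At every step, busy or not, we therefore have

$$z_t-z_{t-1}=\sigma_t+o(h_t),\qquad\sigma_{t+1}-\sigma_t=\eta\gamma_t\bigl(\Phi'(z_t)+o(1)\bigr).$$

The Euler approximation now holds at all times, and the state approaches the zero-energy curve, which is the orbit of $Z$. Grönwall's inequality gives statement 2, which also completes statement 1.

Finally, $|Z'|=\sqrt{2\Phi(Z)}$, so the occupation measure of one period of $Z$ is $\mu$. Cut time into blocks of one rescaled period each. By statement 2, the empirical distributions of these blocks converge to $\mu$. The block starting at $t$ has length $o(t)$, so statement 3 follows.

Under the conditions of Proposition 2, Corollary 1 excludes $z_t\to z^*$ almost surely, because $z^*$ lies strictly between zero and the common tolerance. □
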